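# THE WEAKEST CONSTANT RANK CONDITION FOR THE KUHN-TUCKER MULTIPLIER RULE IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## Introduction

Multipliers at a constrained minimum are often secured by asking that certain families of constraint gradients keep their rank near the point. Beltrami [1] proved the Lagrange rule by a penalty argument when the whole Jacobian has invariant rank, and he stated the same result for inequalities. That extension is false [2], so for inequalities one must say which families are to keep their rank. Janin [3] took all of them. Shorter lists were found in [4], [5], [6], and one well chosen family turned out to suffice [7], [8]. This last condition, known as CRSC, is to our knowledge the weakest of its kind so far proposed. Here we ask where the process ends.

By a constant rank condition we mean one that inspects the Jacobian at the point and, on that basis, requires certain subfamilies of gradients to have invariant rank nearby. Among those that imply the Kuhn-Tucker rule for all $C^1$ data there is a weakest, which we call (W). Our main result is that no algorithm can decide, or even enumerate, the systems of rational polynomial inequalities in ten variables that satisfy (W). Hence every constant rank qualification that an algorithm can verify on polynomial systems can be strictly weakened. By contrast, whether the rule holds for all objectives at a given point of one given polynomial system is decidable, by the criterion of Gould and Tolle [9] and Tarski's decision procedure.

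Section 2 gives the definitions, and shows that the condition of [4] is exactly what is needed for multipliers bounded uniformly in the right hand sides. In section 3 we prove that invariance of rank can force the constraint functions to obey prescribed polynomial equations, up to changes of scale and of variables. Section 4 shows that for equality constraints Beltrami's condition is already the weakest. In section 5 we show that CRSC is best possible among nested families but not in general. Indeed every rational polynomial system $p\le0$ for which both $p$ and $-p$ satisfy Abadie's condition has an equivalent formulation, in six more variables, that satisfies (W). The main result is proved in section 6.

Several of the tools are borrowed. Lemma 2 is the classical solution of the associativity equation [10]. The encoding of arithmetic by dependence relations goes back to von Staudt. It underlies Mnëv's theorem [11] and was carried over to algebraic dependence by Evans and Hrushovski [12]. An undecidability theorem for ranks of subspace arrangements is given in [13]. Denef and Lipshitz [14] used the equation $zU'=kU$ to define the integers.

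The systems we construct have very many constraints. They settle how far rank conditions can reach and are not offered as practical tests. Conditions that use other information, such as the positive generator condition of [7] or cone continuity [15], lie outside the class studied here.

## 2. Rank Hypotheses and the Penalty Argument

All functions are of class $C^1$ near the origin. A *system* $g=(g_1,\dots,g_m)$ with $g(0)=0$ stands for the active constraints $g_j\le0$. Except in section 4, an equality is written as two inequalities. The Jacobian $G$ has rows $\nabla g_j$, and $G_I$ consists of the rows with $j\in I$. We call $g$ *qualified* if, whenever $f$ has a constrained local minimum at the origin,

$$\nabla f(0)+G(0)^T\lambda=0\quad\text{for some }\lambda\ge0. \tag{1}$$

A *rank hypothesis* is a pair $H=(A,\mathcal F)$, where $A$ is an $m$ by $n$ matrix and $\mathcal F$ is a collection of subsets of $\{1,\dots,m\}$. A *model* of $H$ is a system with $G(0)=A$ such that $G_I$ has invariant rank near the origin for each $I\in\mathcal F$. The hypothesis is *valid* if all its models are qualified. Since rank is lower semi-continuous, invariance means only that the rank does not exceed that of $A_I$.

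A *constant rank condition* is a class of rank hypotheses, and a system satisfies it if it is a model of one of them. Linear independence and the Mangasarian-Fromovitz condition restrict $A$ and take $\mathcal F$ empty. Janin's condition takes all subsets. The conditions of [4] and [6], and CRSC, are also of this form.

Each system $g$ has a strongest hypothesis $H(g)$, formed by $G(0)$ and all sets $I$ for which $G_I$ has invariant rank. We say that $g$ satisfies

**(W)** if $H(g)$ is valid.

If $g$ is a model of a valid $H$, then every model of $H(g)$ is a model of $H$. Thus every constant rank condition that guarantees (1) implies (W).

Two other properties will be used. Let $v_g=\max(0,g_1,\dots,g_m)$, and let $\delta_g$ be the distance to the feasible set. The system has an *error bound* if $\delta_g\le Cv_g$ near the origin. It satisfies *Abadie's condition* if $\liminf_{t\downarrow0}\delta_g(te)/t=0$ whenever $G(0)e\le0$, that is, whenever $v_g(te)=o(t)$. The first property implies the second, and the second implies by Farkas' lemma that $g$ is qualified. Linear systems have both, by Hoffman's theorem.

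We recall the penalty argument of [1]. Let $\bar x$ be a constrained local minimum, and let $x_k$ minimize $f+|x-\bar x|^2+\frac k2|g^+|^2$ on a small closed ball about $\bar x$, where $g^+$ is the positive part. Then $x_k\to\bar x$, and for large $k$

$$\nabla f(x_k)+2(x_k-\bar x)+G(x_k)^T\lambda^k=0,\qquad \lambda^k=kg^+(x_k). \tag{2}$$

An error bound at $\bar x$ gives $f(x_k)\ge f(\bar x)-C|g^+(x_k)|$ and hence $|\lambda^k|\le2C$. Multipliers are then obtained constructively, as limit points of the $\lambda^k$. A recent account of this known connection is in [16].

Our question has a short answer if the multipliers must be bounded uniformly in the right hand sides. Call $I$ a *positive circuit* if it is minimal among the supports of the nonzero $\mu\ge0$ with $G(0)^T\mu=0$. Such a set has rank $|I|-1$ at the origin. Invariance of rank on all positive circuits is the condition of Qi and Wei [4], and its sufficiency for (1) is proved in [5].

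**Theorem 1** The following are equivalent.

(i) Every positive circuit has invariant rank.

(ii) There are an open ball $B$ about the origin and a constant $M$ with this property: for all $b$ and $f$, each local minimum $\bar x\in B$ of $f$ subject to $g\le b$ has a Kuhn-Tucker multiplier with $|\lambda|\le M|\nabla f(\bar x)|$.

**Proof** Assume (i). Choose $B$ so that the positive circuits remain dependent on $B$. By compactness we may also arrange that $|\lambda|\le M|G(x)^T\lambda|$ for $x\in B$ and all $\lambda\ge0$ whose support contains no positive circuit. Apply (2) to $g-b$. For large $k$ the support of $\lambda^k$ consists of constraints active at $\bar x$. By Carathéodory's theorem we may replace $\lambda^k$ in (2) by a nonnegative vector supported on a subset that is independent at $x_k$. This subset contains no positive circuit, so the bound applies and we may pass to the limit.

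Conversely, suppose that a positive circuit $I$, with relation $\mu$, is independent at points $x_k\to0$. Put $b_j=g_j(x_k)$ for $j\in I$ and take the other $b_j$ large. Then $x_k$ minimizes $f=-\mu\cdot g$, and its only multiplier is $\mu$. Since $\nabla f(x_k)\to0$, (ii) fails. ∎

From now on the right hand sides are zero. We shall need to add constraints to a system $p(x)$ without changing the problem. An *extension* of $p$ is a system

$$g(x,y,w)=\big(y,\ \ p_1(x)-y,\ \dots,\ p_m(x)-y,\ \ h(x,y,w)\big),$$

where $y$ is a scalar and, for some direction $d$ in the $w$ space, $\nabla h_j(0)\cdot d<0$ for all $j$.

**Lemma 1** Let $g$ be an extension of $p$. If $g$ is qualified, so is $p$. Moreover $g$ has an error bound, or satisfies Abadie's condition, if and only if $p$ does.

**Proof** Feasible points of $g$ project to feasible points of $p$. If (1) holds for $g$ and an objective $f(x)$, the inner product with $d$ shows that the multipliers of $h$ vanish. The $x$ components then give (1) for $p$.

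Near the origin we have $v_p\le2v_g$ and

$$\delta_p(x)\le\delta_g(x,y,w)\le C\big(\delta_p(x)+v_g(x,y,w)\big). \tag{3}$$

To obtain the upper bound, move $x$ to a nearest feasible point $x'$, move $y$ into the interval $[\max_jp_j(x'),0]$, and then move $w$ along $d$ until $h\le0$. The upper bound carries both properties from $p$ to $g$. For large $M$ and small $x$ we have $v_g(x,0,M|x|d)=v_p(x)$, so the lower bound carries them back. ∎

In particular, programs with objective $f(x)$ over $p$ and over $g$ have the same local minima in $x$ and the same multipliers for the $p_j$.

## 3. Three Lemmas Concerning Rank

Let $h_1,\dots,h_l$ have independent gradients at the origin, and let $\nabla h(0)$ lie in their span. The family $h,h_1,\dots,h_l$ has invariant rank if and only if $h=\Phi(h_1,\dots,h_l)$ for some $C^1$ function $\Phi$. One sees this by completing the $h_i$ to a system of coordinates. We write the relation as

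$$h\prec(h_1,\dots,h_l).$$

Thus any finite list of such relations, together with the gradients at the origin, is a rank hypothesis.

We write $h\sim h'$ if $h=\psi(h')$ with $\psi(0)=0$ and $\psi'(0)=1$. Two systems are *equivalent* if one becomes the other after a $C^1$ change of variables, with identity Jacobian at the origin, and replacement of each constraint by one related to it by $\sim$. Equivalence preserves qualification, error bounds and Abadie's condition.

**Lemma 2** Let $a,b,c$ have independent gradients at the origin, and let $u,u',s$ have there the gradients of $a+b$, $b+c$ and $a+b+c$. Suppose that all six vanish at the origin and that

$$u\prec(a,b),\qquad u'\prec(b,c),\qquad s\prec(u,c),\qquad s\prec(a,u').$$

Then $u\sim\alpha+\beta$ for some $\alpha\sim a$ and $\beta\sim b$.

**Proof** We have $s=F(U(a,b),c)=E(a,V(b,c))$, where all first partial derivatives of $F,U,E,V$ equal 1 at the origin. Computing $s_b/s_c$ at $c=0$ in both ways gives

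$$\frac{F_1}{F_2}\big(U(a,b),0\big)\,U_2(a,b)=\frac{V_1}{V_2}(b,0).$$

Let $\theta$ and $\beta$ be the primitives of $(F_1/F_2)(\cdot,0)$ and $(V_1/V_2)(\cdot,0)$ that vanish at zero. Integration in $b$ yields $\theta(U(a,b))=\theta(U(a,0))+\beta(b)$. ∎

A *scheme* in the variables $x=(x_1,\dots,x_\nu)$ is a finite set of symbols that includes $x_1,\dots,x_\nu$. Each symbol $q$ has a rational linear form $\ell_q(x)$, and $\ell_{x_i}=x_i$. The scheme lists statements of the two kinds

$$q=q'+q'',\qquad q\prec(q_1,\dots,q_l).$$

In the first we require $\ell_q=\ell_{q'}+\ell_{q''}$. In the second the $\ell_{q_i}$ must be independent, with $\ell_q$ in their span. Some symbols with $\ell_q\ne0$ are marked as *outputs*. A *solution* assigns to each symbol $q$ a function of $x$ of the form $\ell_q(x)+o(|x|)$, and to $x_i$ the $i$th coordinate, so that all the statements hold.

Take three more variables $a,b,c$. The *standard system* of a solution consists of

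- $a,\ b,\ c,\ a+b,\ b+c,\ a+b+c$, and $x_i+c$ for each $i$;
- $q+a,\ q+b,\ q+a+b$ for each symbol $q$;
- $q$ for each output $q$.

Its Jacobian $A$ at the origin depends only on the scheme. All its constraints other than the outputs decrease strictly in the direction $a=b=c=-1$, $x=0$.

**Lemma 3** From a scheme one can compute a rank hypothesis $(A,\mathcal F)$ of which every standard system is a model. Conversely, every model is equivalent to a system whose output constraints are the outputs of some solution.

**Proof** For a system with Jacobian $A$, let $[e]$ denote the constraint in the position of the expression $e$. Put $X=([c],[x_1+c],\dots,[x_\nu+c])$. We may add to the scheme the statement $q\prec(x_1,\dots,x_\nu)$ for every symbol. We impose the following relations.

(a) The four relations of Lemma 2 for $[a],[b],[c],[a+b],[b+c],[a+b+c]$.

(b) For each symbol $q$,

$$[q+a]\prec(X,[a]),\qquad [q+a+b]\prec(X,[a+b]),\qquad [q+a+b]\prec([q+a],[b]),$$

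and the same with $a$ and $b$ interchanged.

(c) For each statement $q=q'+q''$, the relation $[q+a+b]\prec([q'+a],[q''+b])$.

(d) For each statement $q\prec(q_1,\dots,q_l)$, the relation $[q+a]\prec([q_1+a],\dots,[q_l+a],[a])$.

(e) For each output $q$, the relations $[q]\prec X$ and $[q]\prec([q+a],[a])$.

In every case the gradients on the right are independent and their span contains the gradient on the left. Standard systems plainly satisfy these relations.

Now take any model. By (a) there are $\alpha\sim[a]$ and $\beta\sim[b]$ with $[a+b]\sim\alpha+\beta$, and $(X,\alpha,\beta)$ is a system of coordinates. By (b),

$$[q+a]\sim U(X,\alpha),\qquad [q+a+b]\sim V(X,\alpha+\beta),$$

and we may normalize so that $U(0,s)=V(0,s)=s$. The third relation in (b) reads $V(X,\alpha+\beta)=F(U(X,\alpha),\beta)$. Setting $X=0$ shows that $F$ is addition. Setting $\beta=-\alpha$ then gives $U(X,\alpha)=\hat q+\alpha$, where $\hat q=V(X,0)$. The same argument applies to $[q+b]$, with the same $\hat q$. Therefore

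$$[q+a]\sim\hat q+\alpha,\qquad [q+b]\sim\hat q+\beta,\qquad [q+a+b]\sim\hat q+\alpha+\beta.$$

Here $\hat q$ is a function of $X$ whose linear part at the origin is $\ell_q$.

Relation (c) now says that $\hat q+\alpha+\beta=F(\hat q'+\alpha,\hat q''+\beta)$ for some $F$. Again $X=0$ shows that $F$ is addition, so $\hat q=\hat q'+\hat q''$. Setting $\alpha=0$ in (d) gives $\hat q\prec(\hat q_1,\dots,\hat q_l)$. In (e) the function $[q]$ does not depend on $\alpha$, so setting $\alpha=0$ shows that it is a function of $\hat q$. The two have the same nonzero gradient, and so $[q]\sim\hat q$.

Finally take $(\hat x_1,\dots,\hat x_\nu,\alpha,\beta,[c])$ as new coordinates. By the added statements each $\hat q$ depends on the first $\nu$ of them only. Thus the $\hat q$ form a solution. ∎

We next pass from sums to products. By a *system of functional equations* in $x=(x_1,\dots,x_n)$ we mean a finite list of equations $E(x,u(x))=0$, where each $E$ is a rational polynomial with no constant or linear terms. The unknowns $u=(u_1,u_2,\dots)$ are $C^1$ functions that vanish at the origin together with their gradients. Each may be required to depend only on specified coordinates. For a system $p$ we put

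$$p^\varepsilon(x)=\varepsilon^{-1}p(\varepsilon x)\quad(\varepsilon\ne0),$$

and we let $p^0$ be the linear part of $p$.

**Lemma 4** Let a system of functional equations be given. Let $p_1(x,u),\dots,p_m(x,u)$ be rational polynomials, each a linear form in $x$ plus monomials of degree at least two. Write $p_u(x)=p(x,u(x))$. One can compute a rank hypothesis $H$ in $n+6$ variables $(x,y,w)$ and a rational polynomial map $\Gamma$ such that:

(i) for each solution $u$, the system $\Gamma(x,u(x),y,w)$ is a model of $H$ and an extension of $p_u$;

(ii) every model of $H$ is equivalent to an extension of $p_u^\varepsilon$, for some solution $u$ and some real $\varepsilon$.

**Proof** We build a scheme in the variables $x,y,\xi,\eta$. The unknowns $u_i$ are symbols with zero linear form, and statements $\prec$ restrict them to their allowed coordinates. With extra symbols, any rational linear relation can be written as a chain of sums. In particular $q=q+q$ expresses $q=0$.

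Introduce a symbol $\sigma$ with zero linear form and the statement $\sigma\prec(\eta)$. Let $q$ be a symbol whose form involves only $x$. Introduce three symbols $S(q),S_+(q),S_-(q)$ with zero forms, and the statements

$$S(q)\prec(q+\xi),\qquad S_\pm(q)\prec(q+\xi\pm\eta),\qquad S_+(q)+S_-(q)=2S(q)+2\sigma.$$

In any solution, $t=q+\xi$ and $\eta$ have independent gradients. The last statement therefore gives an identity

$$\phi_+(t+\eta)+\phi_-(t-\eta)=2\phi_0(t)+2\phi(\eta)$$

among $C^1$ functions that vanish at zero together with their derivatives. Applying $\partial_t+\partial_\eta$ we get $\phi_+'(t+\eta)=\phi_0'(t)+\phi'(\eta)$. These three derivatives thus coincide and are additive. Being continuous, they are linear. Hence

$$\sigma=\varepsilon\eta^2,\qquad S(q)=\varepsilon(q+\xi)^2,$$

where the constant $\varepsilon$ is determined by $\sigma$ and is the same for all $q$. Conversely these formulas, with $S_\pm(q)=\varepsilon(q+\xi\pm\eta)^2$, satisfy the statements.

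Define a symbol $q*q'$ by

$$2\,q*q'=S(q+q')-S(q)-S(q')+S(0).$$

Its value in any solution is $\varepsilon qq'$. Using $*$ for multiplication, build symbols for the polynomials $E$ and $p_j$, monomial by monomial. Add the statements $E=0$, and take $y$ and the $p_j-y$ as outputs. Let $H$ be the hypothesis of Lemma 3, and put $w=(\xi,\eta,a,b,c)$.

A solution $u$ of the functional equations gives a solution of the scheme with $\varepsilon=1$. Its standard system is a fixed polynomial in $x,u,y,w$, and this proves (i).

For (ii), Lemma 3 supplies a solution of the scheme, with some value of $\varepsilon$. If $\varepsilon=0$, all products vanish and the symbols $p_j$ reduce to their linear parts. We may then take $u=0$, which solves the equations. If $\varepsilon\ne0$, replace each function $q$ by $\tilde q=\varepsilon q(\cdot/\varepsilon)$. This fixes the coordinates, preserves the statements, and turns $*$ into ordinary multiplication. So $\tilde u$ solves the functional equations, and the original symbols $p_j$ have the values $p_{\tilde u}^\varepsilon$. The constraints other than the outputs keep their gradients at the origin, so the system is an extension. ∎

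## 4. Lagrange Multipliers

In this section only, the constraints are $g=0$ and the multipliers are unrestricted in sign. If $A$ has rank $n$ there is nothing to prove, so we assume that its rank is smaller. Let $N_I$ be the space of vectors $\mu$ supported on $I$ with $A^T\mu=0$, and let $N$ be the whole null space of $A^T$.

**Theorem 2** If $\operatorname{rank}A<n$, the following are equivalent.

(i) The Lagrange rule holds, for every objective, in every model of $(A,\mathcal F)$.

(ii) The spaces $N_I$, $I\in\mathcal F$, span $N$.

(iii) In every model the whole Jacobian has invariant rank.

**Proof** Suppose that (ii) fails. Choose a vector $\xi$ orthogonal to every $N_I$ with $I\in\mathcal F$, but not to some $\mu\in N$. Put $g(x)=Ax+|x|^2\xi$. For $I\in\mathcal F$ the map $g_I$ takes values in the range of $A_I$, so $g$ is a model. Since $\mu\cdot g=(\mu\cdot\xi)|x|^2$, the origin is the only feasible point. A linear objective whose gradient is outside the row space of $A$ violates (i).

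Suppose that (ii) holds, and pick a basis of $N$ from the spaces $N_I$. Where the rank of $G_I$ is invariant, the null space of $G_I(x)^T$ varies continuously. So each basis vector extends to a continuous field of null vectors of $G(x)^T$, and these fields remain independent near the origin. This gives (iii).

That (iii) implies (i) is Theorem 2 of [1]. ∎

For equalities, then, validity is a matter of linear algebra, and no rank hypothesis improves on Beltrami's.

## 5. The Kuhn-Tucker Rule

We return to inequalities. Let $\mathcal L=\{e: Ae\le0\}$, and let $J$ be the set of indices $j$ for which the row $A_j$ vanishes on $\mathcal L$. By Farkas' lemma $J$ is the union of the positive circuits. CRSC is the hypothesis $(A,\{J\})$, which is valid by [7], [8]. If $J$ is empty or $\mathcal L=\{0\}$, every system with Jacobian $A$ is qualified.

**Theorem 3** Suppose that $J$ is non-empty, that $\mathcal L\ne\{0\}$, and that $\mathcal F$ is totally ordered by inclusion. Then $(A,\mathcal F)$ is valid if and only if $J\in\mathcal F$.

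**Proof** Suppose that $J\notin\mathcal F$. The members of $\mathcal F$ that do not contain $J$ are nested, so they all omit some one index $j\in J$. Let $I$ be the smallest member that contains $J$, and put $Q(x)=|A_Ix|^2$. If there is no such member, put $Q(x)=|x|^2$. Form $g$ from $Ax$ by adding $Q$ to the $j$th component.

A subfamily that omits $j$ is linear, and a subfamily $I'\supset I$ is a function of $A_{I'}x$. Thus $g$ is a model. There is $\mu\ge0$ with $A^T\mu=0$ and $\mu_j>0$. Since $\mu\cdot g=\mu_jQ$, the form $Q$ vanishes on the feasible set.

If $I$ exists, take $f=A_ix$ with $i\in I\setminus J$. Otherwise take $f=-e\cdot x$ with $0\ne e\in\mathcal L$. In both cases $f$ vanishes on the feasible set and is negative somewhere on $\mathcal L$. This contradicts (1). ∎

In particular, invariance of the rank of the whole Jacobian is a valid hypothesis only when $J$ is empty or contains every index.

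Overlapping families can do much more. One restriction is unavoidable: if $g$ is a model of $H$, then so is $-g(-x)$. Rank therefore cannot distinguish a concave constraint from a convex one. Apart from this, the next theorem shows that rank hypotheses reach as far as Abadie's condition itself.

**Theorem 4** Let $p$ be a system of rational polynomials in $n$ variables. One can construct a polynomial extension $g$ of $p$, in $n+6$ variables, such that all models of $H(g)$ satisfy Abadie's condition if and only if both $p$ and $-p$ do. The same statement holds for the error bound. In particular $g$ satisfies (W) whenever $p$ and $-p$ satisfy Abadie's condition.

**Proof** Apply Lemma 4 with no unknowns and no equations, and let $g=\Gamma$. Each model of $H(g)$ is a model of $H$, and so is equivalent to an extension of some $p^\varepsilon$. Up to positive factors and a linear change of variables, $p^\varepsilon$ is $p$ when $\varepsilon>0$ and $-p$ when $\varepsilon<0$. It is linear when $\varepsilon=0$. Lemma 1 now gives the sufficiency.

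For the necessity, $g$ and its reflection $-g(-\,\cdot)$ are models of $H(g)$. They are extensions of $p$ and of $-p(-x)$, so Lemma 1 applies again. ∎

When $p$ consists of equalities, $p$ and $-p$ are the same system and the restriction disappears.

To illustrate, consider

$$p=(x_1,\ \ x_1^3-x_2,\ \ x_1^3+x_2,\ \ x_1^2x_2).$$

Here $\mathcal L$ is the ray $x_1\le0$, $x_2=0$, and this ray is feasible. So $p$ satisfies Abadie's condition. Since $p$ is odd, so does $-p$, and the extension $g$ of Theorem 4 satisfies (W).

There is no error bound. All feasible points have $x_2\le0$, so the point $(-t,t^3)$ is at distance at least $t^3$ from the feasible set, while its violation is $t^5$.

Cone continuity fails as well. This property asks that limits of nonnegative combinations of the gradients at nearby points be nonnegative combinations of the gradients at the origin. At $(-t,t)$,

$$\nabla p_4+t^2\nabla p_2=(3t^4-2t^2,\ 0),$$

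whereas $(-1,0)$ is not a nonnegative combination of the gradients at the origin.

Both failures pass to $g$. The first does so by Lemma 1. For the second, add a multiple of $\nabla y$ to the combination above and use the first paragraph of the proof of that lemma. Since CRSC and the positive generator condition imply cone continuity [7], [15], the hypothesis $H(g)$ is a valid constant rank condition that applies where none of these three does.

## 6. The Weakest Regularity Assumption

We use the negative solution of Hilbert's tenth problem [17] in the following form. No algorithm enumerates the nonzero integer polynomials $P(k_1,\dots,k_r)$ that have no zero in integers $k_j\ge2$. The usual statement about nonnegative integers gives this by translation.

**Theorem 5** From each nonzero integer polynomial $P$ one can compute a system $g_P$ of rational polynomials in ten variables with the following properties.

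(i) If $P$ has no zero in integers $k_j\ge2$, then every model of $H(g_P)$ has an error bound.

(ii) If $P$ has such a zero, then some polynomial model of $H(g_P)$ is not qualified.

Consequently no algorithm enumerates the rational polynomial systems in ten variables that satisfy (W). Nor does any algorithm enumerate the valid rank hypotheses with rational $A$.

**Proof** We first write down functional equations that single out the integers. Put $z=x_1+ix_2$ and $\zeta=x_3+ix_4$. For $j=1,\dots,r$ take complex valued unknowns

$$U_j(z),\quad K_j(z),\quad V_j(\zeta),\quad L_j(\zeta),\quad R_j(z,\zeta),$$

each standing for two real $C^1$ unknowns. Impose the real and imaginary parts of

$$K_j\zeta^2=L_jz^2,\qquad z^3(V_j-U_j)=K_jU_j(\zeta-z)+R_j(\zeta-z)^2. \tag{4}$$

The first equation forces $K_j=k_jz^2$ for a complex constant $k_j$. Putting $\zeta=z$ in the second shows that $V_j$ and $U_j$ are the same function. Now divide by $\zeta-z$ and let $\zeta\to z$. We find that $U_j$ has a complex derivative at each $z\ne0$, and that

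$$zU_j'=k_jU_j.$$

Being continuous, $U_j$ is holomorphic at the origin too. Its power series starts in degree two or more. Hence either $U_j\equiv0$, or $k_j$ is an integer at least 2 and $U_j=c_jz^{k_j}$ with $c_j\neq 0$.

Conversely, each vector $k$ of integers $k_j\ge2$ gives the polynomial solution

$$U_j=z^{k_j},\quad V_j=\zeta^{k_j},\quad K_j=k_jz^2,\quad L_j=k_j\zeta^2,\quad R_j=\frac{z^3(\zeta^{k_j}-z^{k_j})-k_jz^{k_j+2}(\zeta-z)}{(\zeta-z)^2}. \tag{5}$$

Let $s$ be the degree of $P$, so that $\tilde P=z^{2s}P(K_1/z^2,\dots,K_r/z^2)$ is a polynomial in $z$ and the $K_j$. Define

$$\omega=|U_1\cdots U_r|^2\big(2|\tilde P|^2-|z|^{4s}\big),\qquad p=(x_1,\ x_1\omega).$$

Apply Lemma 4 to (4) and $p$. This gives a hypothesis $H$ in ten variables. Let $g^k$ be its polynomial model corresponding to (5).

In any solution of (4), either $\omega\equiv0$ or all the $k_j$ are integers at least 2 and

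$$\omega=C|z|^{M}\big(2P(k)^2-1\big),\qquad C>0,\quad M=4s+2\textstyle\sum_jk_j.$$

Suppose that $P$ has no zero of the stated kind. Then $\omega\ge0$ in every solution. For every real $\varepsilon$ we have $p_u^\varepsilon=(x_1,\ x_1\omega(\varepsilon x))$. Its feasible set is the half space $x_1\le0$, and it has an error bound. By Lemmas 4 and 1, every model of $H$ has an error bound.

Suppose instead that $P(k)=0$. For the solution (5) we have $p_u=(x_1,\ -x_1|z|^M)$, whose feasible set is the hyperplane $x_1=0$. The origin minimizes $f=x_1$, but (1) would require $1+\lambda_1=0$. By Lemma 1, $g^k$ is not qualified.

It remains to compute one vector $k^*$ such that every $g^k$ is a model of $H(g^{k^*})$. We may then take $g_P=g^{k^*}$. Statement (ii) follows from the last paragraph. Statement (i) follows because every model of $H(g_P)$ is a model of $H$.

Write $Z=(Z_1,\dots,Z_4)=(z,\bar z,\zeta,\bar\zeta)$, and treat these as independent variables. Introduce an indeterminate $T_{jl}$ for $Z_l^{k_j}$, and put

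$$\Delta=Z_1Z_2Z_3Z_4(Z_3-Z_1)(Z_4-Z_2).$$

By (5) and Lemma 4(i), each component of $g^k$ is a fixed polynomial in $(Z,y,w,k,T)$, with coefficients in $\mathbb Q(i)$, divided by a power of $\Delta$. Since $\partial T_{jl}/\partial Z_l=k_jT_{jl}/Z_l$, the same is true of every minor of the Jacobian. We can thus compute finitely many numerators $\Psi(Z,y,w,k,T)$, one for each minor. A minor of $g^k$ vanishes identically exactly when its numerator does after we substitute the value of $k$ and $T_{jl}=Z_l^{k_j}$.

Let $D\ge2$ exceed the degree of every $\Psi$ in each variable. Choose integers $k_j^*$ with

$$k_1^*\ge D,\qquad k_{j+1}^*\ge Dk_j^*,$$

and such that each nonzero $\Psi$ remains a nonzero polynomial in $(Z,y,w,T)$ when $k=k^*$. Such a choice exists, since a nonzero polynomial in $k$ cannot vanish on all the vectors that satisfy these inequalities. It can be found by search.

The inequalities make the map

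$$(\alpha_0,\dots,\alpha_r)\mapsto\alpha_0+\textstyle\sum_j\alpha_jk_j^*$$

injective on integers $0\le\alpha_j<D$. So the substitution $T_{jl}=Z_l^{k_j^*}$ sends distinct monomials of $\Psi$ to distinct monomials. A minor of $g^{k^*}$ can therefore vanish identically only if its numerator is the zero polynomial, and then that minor vanishes for every $k$.

All the $g^k$ have the same Jacobian $A$ at the origin. A subfamily $I$ has invariant rank exactly when its minors of order $\operatorname{rank}A_I+1$ vanish identically. Hence every $g^k$ is a model of $H(g^{k^*})$, as required.

We have shown that $g_P$ satisfies (W), and that the computable hypothesis $H(g_P)$ is valid, exactly when $P$ has no zero in integers $k_j\ge2$. An enumeration of either kind would therefore enumerate these $P$, which is impossible. ∎

The proof treats all $C^1$ models in case (i) and produces a polynomial model in case (ii). So the conclusion is unchanged if validity is defined with smooth, analytic or polynomial constraints. It is also unchanged if, in place of the multiplier rule, we ask that all models satisfy Abadie's condition or have an error bound.

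**Theorem 6** Let $\mathcal C$ be a constant rank condition that implies the Kuhn-Tucker rule. Suppose that an algorithm can enumerate the rational polynomial systems that satisfy it, as is the case whenever $\mathcal C$ is decidable on such systems. Then there is a rational polynomial system $g$ in ten variables that does not satisfy $\mathcal C$, although every model of $H(g)$ has an error bound. Adjoining $H(g)$ to $\mathcal C$ gives a strictly weaker condition with the same properties.

**Proof** If $P$ has a zero in integers $k_j\ge2$, then $g_P$ fails (W) and so does not satisfy $\mathcal C$. If all the other $g_P$ satisfied $\mathcal C$, we could enumerate the polynomials with no such zero. Hence some $g=g_P$ falls under case (i) of Theorem 5 and does not satisfy $\mathcal C$. The hypothesis $H(g)$ is valid. Whether a rational polynomial system is a model of it can be decided by computing minors. ∎

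Thus the weakest constant rank condition is Beltrami's for equalities, and it is that of Qi and Wei when the multipliers must be bounded uniformly in the right hand sides. Among nested families it is CRSC. For inequalities in general it exists, but no verifiable condition attains it. We do not know the least number of variables for which this happens.
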